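# Dimension Bounds for Nonlinear Equivariant Interfaces under Symmetric Fixed-Cardinality Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a nonlinear predictor support optimal decisions with fewer outputs than a linear one? For losses determined by the overlap of two fixed-size subsets of $n$ items, the smallest sufficient affine interface has dimension $D_L$, the total dimension of the active Johnson layers. We replace linearity by equivariance. An interface may be any deterministic map, even a discontinuous one, that takes values in a linear representation of the symmetric group and commutes with relabeling the items. We show that optimal decisions at every distribution require at least $D_L/4$ coordinates, for every overlap loss and all cardinalities. When the highest active order is below $n/3$, the minimum is exactly $D_L$. The proof uses a Gelfand model of the symmetric group to assign a different irreducible output component to each active layer. We then allow positive regret, for large $n$. With fixed outcome size and a proportional decision budget, sufficiently small constant regret still requires $(1-o(1))D_L$ coordinates. For majority utility on half-size subsets, any constant regret below $1/2$ requires superpolynomial dimension. For exact match on half-size subsets, nonlinearity does help: $\binom n2-1$ coordinates attain regret $1/4$, whereas affine equivariant interfaces need $\exp(\Omega(\sqrt n\log n))$.

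## 1 Introduction

A predictive interface summarizes an outcome distribution for a downstream optimizer. Anonymous (2026) studies such summaries for losses $L(S,e)=\ell(|S\cap e|)$, where the decision $S$ has $K$ items and the outcome $e$ has $m$. That work identifies a subspace $W_L$ of dimension $D_L$ whose coordinates suffice for optimal decisions, and proves that no affine interface is smaller. Nonlinear interfaces escape this bound, since one number can index an optimal decision. Such an index, however, depends on the names of the items. Set networks and graph networks are built so that renaming the items only rearranges their outputs.

A six-site example shows what this symmetry costs. The sites form pairs $Aa$, $Bb$, $Cc$. Three sites fail, three can be protected, and the reward is earned only if every failure is protected. Let $P$ be uniform on $ABC,Abc,aBc,abC$, and let $Q$ be uniform on $abc,aBC,AbC,ABc$. No decision is optimal under both. Now assign a score to every two sites, using any function of the distribution that respects renaming. Any two sites miss one of the three pairs. Swapping the members of that pair fixes both sites and turns $P$ into $Q$. Every score is therefore the same under $P$ and $Q$, however it was computed.

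The example rules out one output format. A dimension bound must cover all formats, including higher-order tensors and outputs that change sign under relabeling. It must also exclude the possibility that one output component encodes several active layers nonlinearly. We prove such a bound.

**Contributions.**

- **Sufficient output representations.** A representation supports an exactly sufficient equivariant interface if and only if it realizes every stabilizer that occurs in $W_L$ (Theorem 1).
- **Minimum dimension without linearity.** For deterministic equivariant interfaces, the minimum is $D_L$ when the highest active order is below $n/3$ (Theorem 2). It lies between $D_L/4$ and $D_L$ for all parameters (Theorem 3).
- **Lower bounds at constant regret.** For fixed $m$ and $K$ proportional to $n$, the bound $(1-o(1))D_L$ holds below an explicit constant regret (Theorem 4). For majority with odd $m=K=n/2$, regret $1/2-\delta$ requires dimension $n^{\Omega(\delta\log n/\log\log n)}$ (Theorem 5).
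- **A nonlinear saving.** For exact match with $m=K=n/2$, fixed $k$, and large $n$, the best regret with $\binom nk-1$ equivariant coordinates and a deterministic decoder is exactly $2^{-k}$. Affine equivariant interfaces need superpolynomial dimension already at regret $1/4$ (Theorem 6).

## 2 Related Work

Prediction dimension is usually bounded under linearity or convexity. Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound convex surrogates by finding affine subspaces of distributions that share an optimal prediction. Zhang (2026) separates exact from approximate calibration for the Jaccard loss. The closest work is Anonymous (2026), whose active-subspace theorem we use and whose two-point regret identity we extend to group orbits. These lower bounds do not apply to arbitrary equivariant maps, whose level sets need not contain a line segment (Table 1).

Table 1: Dimension bounds for optimal decisions. Here $r_L$ is the highest active order.

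| Work | Losses | Restriction on prediction | Dimension |
|---|---|---|---|
| Ramaswamy & Agarwal (2016) | Finite | Convex surrogate | Upper and lower bounds |
| Anonymous (2026) | Overlap | Affine map or convex surrogate | $D_L$ |
| This work | Overlap | Deterministic equivariant map | $D_L$ if $n>3r_L$; always at least $D_L/4$ |

Equivariant learning supplies the starting observation: an output inherits every symmetry of its input (Smidt et al., 2021). Cen et al. (2024) use it to show that high-degree geometric features can be necessary. Lin et al. (2026) describe the unavoidable gain in symmetry through the stabilizers of the output representation. Theorem 1 connects this viewpoint to decisions. Maron et al. (2019) bound tensor order using groups with the same orbits, and our opening example uses the parity gadget of Cai et al. (1992).

Representation theory provides the counting tools. Theorem 2 uses the Gelfand model of Inglis et al. (1990), a family of induced representations that together contain each irreducible once. Our degree estimates are of the kind developed by Rasala (1977). We prove the forms we need and do not claim them as new.

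## 3 Equivariant Predictive Interfaces

Let $1\le m,K<n$, let $\Omega_k$ be the family of $k$-subsets of $[n]$, and put $u=-\ell$. For $x\in\mathbb R^{\Omega_m}$, a decision $S\in\Omega_K$, and a distribution $p$ on $\Omega_m$, write

$$g_x(S)=\sum_e x(e)\,u(|S\cap e|),\qquad \mathrm{Reg}(S;p)=\max_T g_p(T)-g_p(S).$$

The uniform distribution is $p_0$. By symmetry, $g_{p_0}$ is constant.

The irreducible representations $[\lambda]$ of the symmetric group $\mathfrak S_n$ are indexed by partitions, or *shapes*, $\lambda$ of $n$. Write $f^\lambda=\dim[\lambda]$, and let $\lambda'_c$ be the length of column $c$. The Johnson decomposition is $\mathbb R^{\Omega_m}=\bigoplus_{j=0}^{\min(m,n-m)}V_j$, where $V_j\cong[n-j,j]$ has dimension

$$d_j=\binom nj-\binom n{j-1}=\binom{n-1}j-\binom{n-1}{j-2}=\binom nj\frac{n-2j+1}{n-j+1}.\tag{1}$$

We use the following result of Anonymous (2026, Theorem 1). The span $W_L$ of the vectors $L(S,\cdot)-L(T,\cdot)$ equals $\bigoplus_{j\in J_L}V_j$ for a set $J_L$ of positive *active* orders. Orthogonal projection of $p$ onto $W_L$ determines every difference $g_p(S)-g_p(T)$. Put $D_L=\sum_{j\in J_L}d_j$ and $r_L=\max J_L$, with $r_L=0$ if $J_L$ is empty.

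**Definition 1 (Equivariant interface).** *Let $\mathcal V$ be a finite-dimensional real representation of $\mathfrak S_n$. An equivariant interface is a map $R$ from distributions on $\Omega_m$ to $\mathcal V$ such that $R(\pi p)=\pi R(p)$ for all $\pi$ and $p$. Its dimension is $\dim\mathcal V$. It is $\varepsilon$-sufficient if some map $\mathrm{dec}:\mathcal V\to\Omega_K$ satisfies $\mathrm{Reg}(\mathrm{dec}(R(p));p)\le\varepsilon$ for every $p$. It is sufficient if this holds with $\varepsilon=0$.*

Neither map needs to be continuous or measurable, and the decoder need not be equivariant. Projection onto $W_L$ is a sufficient equivariant interface, so the minimum dimension is at most $D_L$. The lower bounds in Theorems 2–5 also hold for the expected regret of randomized decoders.

## 4 Stabilizers: Sufficiency and Necessity

### 4.1 Orbit-wise necessity and decision cost

A symmetry of the output forces the decoder to treat a whole orbit of distributions alike.

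**Lemma 1 (Orbit regret identity).** *Suppose a subgroup $\Gamma$ fixes $R(p)$, and put $\bar p=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\gamma p$. Any decoder induces the same decision distribution $\rho$ at every $\gamma p$, and*

$$\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\mathbb E_\rho\,\mathrm{Reg}(S;\gamma p)=\max g_p-\mathbb E_\rho\, g_{\bar p}(S).\tag{2}$$

*This quantity is positive if $p=p_0+\eta h$, where $\eta>0$, $0\ne h\in W_L$, and $\sum_{\gamma}\gamma h=0$.*

*Proof.* Equivariance gives $R(\gamma p)=R(p)$. Since $g_{\gamma p}(S)=g_p(\gamma^{-1}S)$, the optimal value is constant on the orbit. Averaging gives (2). In the special case, $\bar p=p_0$ and the right side is $\eta\max g_h$. The function $g_h$ has mean zero because $h$ sums to zero. It is nonconstant, since otherwise $h\perp W_L$. Hence its maximum is positive. □

**Theorem 1 (Sufficient representations).** *The following are equivalent.*

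1. *There is a sufficient equivariant interface into $\mathcal V$.*
2. *The stabilizer of every vector in $W_L$ is the stabilizer of some vector in $\mathcal V$.*
3. *There is an injective equivariant map $W_L\to\mathcal V$, not necessarily continuous.*

*Proof.* Assume 1. Let $h\in W_L$ have stabilizer $H$. Let $\mathcal V^H$ be the subspace fixed by $H$, and let $\Gamma\supseteq H$ consist of the permutations fixing $\mathcal V^H$ pointwise. A real vector space is not a finite union of proper subspaces, so some vector of $\mathcal V^H$ has stabilizer exactly $\Gamma$.

The vector $h'=h-|\Gamma|^{-1}\sum_{\gamma}\gamma h$ lies in $W_L$, is fixed by $H$, and has zero $\Gamma$-average. For small $\eta>0$, the output $R(p_0+\eta h')$ lies in $\mathcal V^H$ and is therefore fixed by $\Gamma$. Lemma 1 forces $h'=0$. Thus $\Gamma$ fixes $h$, so $\Gamma=H$, proving 2.

Assume 2. Send $0$ to $0$. Every other stabilizer in $W_L$ is a proper subgroup. For each conjugacy class of these stabilizers, choose a representative $H$ and a vector $v\in\mathcal V$ with stabilizer $H$, necessarily nonzero. Assign distinct positive reals $t_O$ to the orbits $O\subset W_L$ of this class, and choose $h_O\in O$ with stabilizer $H$. The rule $\pi h_O\mapsto t_O\pi v$ is well defined, equivariant, and injective on $O$. An invariant norm separates the images of different orbits in one class, and stabilizers separate different classes. This proves 3.

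Finally, composing the map in 3 with projection onto $W_L$ gives 1. □

### 4.2 Detecting a character

To count dimensions, we use stabilizers that are kernels of characters. For a subgroup $\Gamma$ and a homomorphism $\chi:\Gamma\to\mathbb C^\times$, call $v\neq0$ a *$\chi$-eigenvector* if $\gamma v=\chi(\gamma)v$ for all $\gamma\in\Gamma$. Let $\Lambda(\chi)$ be the set of shapes $\lambda$ for which $[\lambda]\otimes\mathbb C$ has such a vector. By Frobenius reciprocity, these are the constituents of $\mathrm{Ind}_\Gamma^{\mathfrak S_n}\chi$.

**Lemma 2 (Character test).** *Let $\chi$ have order two or three, and suppose that $\mathcal V$ contains no $[\lambda]$ with $\lambda\in\Lambda(\chi)$. Then $\Gamma$ fixes $R(p)$ whenever $\ker\chi$ fixes $p$. If also $(n-j,j)\in\Lambda(\chi)$ for some $j\in J_L$, then $R$ is not sufficient.*

*Proof.* The vector $R(p)$ is fixed by $\ker\chi$, so it splits into components for the characters $1,\chi,\bar\chi$ of $\Gamma/\ker\chi$. The $\chi$-component vanishes by hypothesis, and the $\bar\chi$-component vanishes by complex conjugation.

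For the second claim, take a $\chi$-eigenvector in $V_j\otimes\mathbb C$. Let $h$ be its real or imaginary part, chosen nonzero. Then $h$ is fixed by $\ker\chi$ and has zero $\Gamma$-average. Apply the first claim and Lemma 1 to $p_0+\eta h$ for small $\eta>0$. □

Call a shape *thick* if it has at least three rows and three columns. Appendix B proves the following estimates.

**Lemma 3 (Degree bounds).** *Let $\lambda$ be a partition of $n$ with $\lambda_1,\lambda'_1\le n-k$, where $0\le k\le n/2$.*

*(a) If $\lambda$ is thick and $\lambda\ne(3,3,3)$, then $f^\lambda\ge\binom{n-1}k$.*

*(b) There is an absolute constant $n_0$ such that $f^\lambda\ge d_k$ whenever $n\ge n_0$ and $k\le n/4$.*

### 4.3 Minimum dimension

Define the *type* of a shape as $\sum_c\lfloor\lambda'_c/2\rfloor$. A shape has type $j$ exactly when it has $n-2j$ columns of odd length. In particular, $(n-j,j)$ has type $j$.

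**Theorem 2 (Exact equivariant dimension).** *If $\mathcal V$ supports a sufficient equivariant interface, then it contains an irreducible of type $j$ for every $j\in J_L$. If $n>3r_L$, the minimum dimension of such an interface is exactly $D_L$. If moreover $n\ge5$, every representation attaining this minimum is isomorphic to $W_L$.*

*Proof.* Fix $j\in J_L$ and choose $j$ disjoint pairs of items. Let $\Gamma_j=(\mathfrak S_2\wr\mathfrak S_j)\times\mathfrak S_{n-2j}$ be the group preserving this matching. Let $\chi_j$ be the sign of the permutation induced on the $2j$ paired items.

By fact (A3) of Appendix A, inducing the sign character from $\mathfrak S_2\wr\mathfrak S_j$ to $\mathfrak S_{2j}$ gives the shapes with all columns even. Pieri's rule then adds $n-2j$ boxes in distinct columns. Thus $\Lambda(\chi_j)$ consists exactly of the shapes of type $j$, and Lemma 2 proves the first claim. Each shape has only one type, so different active layers require different irreducibles.

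Now let $n>3j$, and let $\lambda\ne(n-j,j)$ have type $j$. Then $\lambda$ has at least three rows. Counting its odd columns gives $\lambda_1\ge n-2j\ge j+1$, and hence

$$\lambda'_1\le n-\lambda_1+1\le n-j.$$

Also $n-\lambda_1=\sum_c(\lambda'_c-1)\ge j$.

If $j\ge2$, then $\lambda$ is thick. It is not $(3,3,3)$, which has $n=3j$. Lemma 3(a) and (1) give $f^\lambda\ge\binom{n-1}j>d_j$. If $j=1$, then $\lambda=(n-2,1,1)$ and $f^\lambda=\binom{n-1}2\ge d_1$, strictly for $n\ge5$.

Summing over $J_L$ gives $\dim\mathcal V\ge D_L$ and the uniqueness statement. Projection onto $W_L$ attains the bound. □

Since $r_L\le\min(m,n-m,K,n-K)$, the equality covers every loss whenever one of these four numbers is below $n/3$. For outputs indexed by subsets, no restriction is needed.

**Corollary 1 (Subset-indexed outputs).** *For all $n,m,K$, a representation that is a direct sum of Johnson layers supports a sufficient equivariant interface if and only if it contains a copy of $W_L$.*

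*Proof.* The only Johnson layer of type $j$ is $V_j$, which gives necessity. Projection gives sufficiency. □

For general outputs, the matching argument weakens when $n\le3r_L$. At $n=2j$, even the one-dimensional sign representation has type $j$. Characters of order three exclude such small components.

**Theorem 3 (A bound for all parameters).** *For all $1\le m,K<n$ and every overlap loss, every sufficient equivariant interface has dimension at least $D_L/4$.*

The proof, in Appendix C, replaces the pairs by blocks of four items carrying the alternating group. One irreducible $[\lambda]$ can then pass the tests for several layers, but their total dimension is at most $4f^\lambda$.

## 5 Approximate Decisions: From Dimension to Regret

The distributions used in Section 4 may have very small regret gaps. For constant gaps, we construct pairs of distributions that can be exchanged while any few items stay fixed.

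**Proposition 1 (Indistinguishable pairs).** *Let $n\ge n_0$, $1\le t\le n/4$, and $p^+\ne p^-$. Suppose that:*

1. *for some partition of $[n]$ into at most $n/2$ blocks, both distributions are invariant under permutations within blocks;*
2. *every set of fewer than $t$ items is fixed pointwise by a permutation that exchanges $p^+$ and $p^-$.*

*Then $R(p^+)=R(p^-)$ for every equivariant interface of dimension less than $d_t$.*

*Proof.* Let $\Gamma$ be the group preserving $\{p^+,p^-\}$. Let $\chi$ equal $-1$ on the permutations that exchange the two distributions and $1$ on the others. Take $\lambda\in\Lambda(\chi)$. Condition 1 and fact (A2) give $\lambda'_1\le n/2\le n-t$.

By (A2), $[\lambda]$ also occurs among the functions on ordered tuples of $n-\lambda_1$ distinct items. A $\chi$-eigenvector in that space vanishes on every tuple fixed by an element with $\chi=-1$. Condition 2 therefore forces $n-\lambda_1\ge t$.

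Lemma 3(b) gives $f^\lambda\ge d_t$, so $\mathcal V$ contains no such $[\lambda]$. By Lemma 2, $\Gamma$ fixes $R(p^+)$. □

### 5.1 Does a small constant regret reduce the dimension?

Fix $m$, a number $\kappa\in(0,1)$, and a nonconstant utility $u$ on $\{0,\dots,m\}$. Let $r$ be the degree of its interpolating polynomial, and let $\alpha\ne0$ be its constant $r$-th forward difference. Put

$$\varepsilon_*=|\alpha|\,\frac{m!}{(m-r)!}\left(\frac{\min(\kappa,1-\kappa)}{rm}\right)^r.$$

**Theorem 4 (Fixed outcome size).** *Let $K=\lfloor\kappa n\rfloor$ and $0\le\varepsilon<\varepsilon_*$. For all large $n$, every $\varepsilon$-sufficient equivariant interface has dimension at least $d_r=(1-O(1/n))D_L$.*

*Proof.* Put $b=\lfloor\min(K,n-K)/r\rfloor$, and choose disjoint sets $A_1,B_1,\dots,A_r,B_r$ of size $b$. Define

$$h(e)=\prod_{i=1}^r\bigl(|e\cap A_i|-|e\cap B_i|\bigr),\qquad p^\pm(e)=\frac{1\pm m^{-r}h(e)}{\binom nm}.$$

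Swapping $A_i$ with $B_i$ negates $h$, and $|h|\le m^r$. Hence $p^\pm$ are distributions, and each such swap exchanges them.

Choose a decision $S_0$ that contains every $A_i$ and misses every $B_i$. Fix bijections $a\mapsto a'$ from $A_i$ to $B_i$. Then $h$ is a sum of $b^r$ terms of the form $\prod_i(\mathbf 1\{a_i\in e\}-\mathbf 1\{a_i'\in e\})$. Such a term is nonzero only when $e$ contains exactly one item from each of its $r$ pairs. For each choice of the other $m-r$ items, the signed sum of $u(|S_0\cap e|)$ is an $r$-th difference and equals $\alpha$. Applying one swap to $S_0$ if $\alpha<0$, we obtain

$$\max g_{p^+}-g_{p_0}\ \ge\ \frac{|\alpha|\,b^r\binom{n-2r}{m-r}}{m^r\binom nm}\ \longrightarrow\ \varepsilon_*.\tag{3}$$

The $2r$ sets and their complement give at most $2r+1$ blocks. Any set of fewer than $r$ items misses some $A_i\cup B_i$. Proposition 1 thus applies with $t=r$. Below dimension $d_r$ the two outputs coincide, and (2) and (3) give average regret greater than $\varepsilon$ for large $n$.

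Finally, the coefficient formula of Anonymous (2026, Equation 4) gives $r_L=r$ for large $n$. Hence $d_r\le D_L<\binom nr$, and (1) completes the proof. □

### 5.2 Can a polynomial-size interface beat guessing for majority?

Let $m=K=n/2$ be odd and $u(q)=\mathbf 1\{q>m/2\}$. A uniformly random decision has expected utility $1/2$, so its expected regret is at most $1/2$.

**Theorem 5 (Majority).** *Fix $0<\delta<1/2$. In this setting, for all large $n$, every $(1/2-\delta)$-sufficient equivariant interface has dimension at least*

$$n^{\delta\log n/(6\log\log n)}.$$

*Proof.* We adapt the voting polynomial for parity of Aspnes et al. (1994). Put

$$t=\left\lfloor\frac{\delta\log n}{5\log\log n}\right\rfloor,\qquad w=\lceil t/\delta\rceil,\qquad k=2wt.$$

For $x=(x_0,\dots,x_k)\in\{\pm1\}^{k+1}$, let

$$X=x_1+\dots+x_k,\qquad F(x)=\pm\prod_{i=-w}^{w-1}(X-2i-1).$$

The sum $X$ is even. On $|X|\le2w$, both the sign of $F$ and the parity $x_1\cdots x_k$ alternate as $X$ increases by two. Choose the overall sign of $F$ so that they agree. For uniform $x$, Chebyshev's inequality bounds the probability of disagreement by $k/(4w^2)\le\delta/2$.

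Each factor of $F$ is a sum of an odd number of terms from $\{x_1,\dots,x_k,1,-1\}$. Expand without cancellation, using $x_i^2=1$. This gives $x_0F=\phi_1+\dots+\phi_M$, where $M$ is odd and

$$M\le(k+2w)^{2w}=n^{4/5+o(1)}.$$

Each $\phi_a$ is $\pm x_0$ times a product of at most $2w$ other variables. Append functions $\phi_{M+1},\dots,\phi_m$, half equal to $x_0$ and half equal to $-x_0$. The sum is unchanged.

Identify the items with $[m]\times\{\pm1\}$, and put

$$e(x)=\{(a,\phi_a(x)):a\in[m]\},\qquad S_0=[m]\times\{1\}.$$

Let $p^\pm$ be the law of $e(x)$ for $x$ uniform subject to $x_0x_1\cdots x_k=\pm1$. Since $|S_0\cap e(x)|=(m+x_0F(x))/2$, we have $g_{p^+}(S_0)\ge1-\delta/2$. Negating $x_0$ complements $e(x)$, so $g_{p^+}(S)+g_{p^-}(S)=1$ for every $S$. In particular, $p^+\ne p^-$.

The items with $a>M$ form two blocks, and each $e(x)$ contains one block and misses the other. Treating the remaining items as singletons gives $2M+2\le n/2$ blocks. This verifies condition 1 of Proposition 1.

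The monomials of fewer than $t$ items involve fewer than $k$ of the variables $x_1,\dots,x_k$. Choose an unused variable $x_i$, and swap $(a,1)$ with $(a,-1)$ whenever $\phi_a$ contains $x_i$. This permutation fixes the given items. It acts on outcomes by negating $x_i$, so it exchanges $p^+$ and $p^-$. This verifies condition 2.

Below dimension $d_t$, identity (2) therefore gives average regret at least $1/2-\delta/2$. The theorem follows from $d_t\ge\frac12(n/t)^t=n^{(1-o(1))t}$. □

### 5.3 When does nonlinearity help?

Let $m=K=n/2$ and $u(q)=\mathbf 1\{q=m\}$, so that $g_p(S)=p(S)$. Here $D_L=\binom nm-1$, and Theorem 3 shows that optimal decisions need exponential dimension. At positive regret, an interface can discard all nonmodal outcomes before it takes marginals.

**Theorem 6 (Exact match).** *Fix $k\ge1$. In this setting, with deterministic decoders, the following hold for all large $n$.*

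*(a) There is a $2^{-k}$-sufficient equivariant interface of dimension $\binom nk-1$.*

*(b) For $\varepsilon<2^{-k}$, every $\varepsilon$-sufficient equivariant interface has dimension at least $d_{k+1}$.*

*(c) Every $1/4$-sufficient affine equivariant interface has dimension $\exp(\Omega(\sqrt n\log n))$.*

*Proof.* (a) Let $R(p)$ be the projection onto $V_1\oplus\dots\oplus V_k$ of the uniform distribution on the modes of $p$. This map is equivariant and has the stated dimension.

We use the support bound of Frankl & Pach (1983): a nonzero vector orthogonal to $V_0\oplus\dots\oplus V_k$ has at least $2^{k+1}$ nonzero entries. To see this, suppose the support is smaller. Repeatedly split it by an item on which its sets disagree, and keep the smaller side. At most $k$ splits isolate one set. The product of the corresponding indicators has degree at most $k$ and is not orthogonal to the vector, contradicting (A5).

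Thus $R(p)$ is the projection of at most one distribution supported on fewer than $2^k$ outcomes. The decoder returns an outcome in that support if the distribution exists, and any decision otherwise. If $\max p>2^{-k}$, there are fewer than $2^k$ modes and the decoder returns one of them. If $\max p\le2^{-k}$, every decision has regret at most $2^{-k}$.

(b) Fix $k+1$ disjoint ordered pairs and a set $C$ of $m-k-1$ other items. Consider the outcomes consisting of $C$ and one item from each pair. Let $p^+$ and $p^-$ be uniform on those with an even and an odd number of second items, respectively. Swapping any one pair exchanges the two distributions. Proposition 1 applies with $t=k+1$ and $2k+4$ blocks. The supports are disjoint and have size $2^k$, so a common decision has regret $2^{-k}$ under one of them.

(c) By Nisan & Szegedy (1994), there is $t=\Theta(\sqrt m)$ such that no polynomial of degree below $t$ approximates $\mathbf 1\{z=0\}$ within $1/3$ on $\{0,\dots,m-1\}$. Linear programming duality gives a function $\psi$ on this set that is orthogonal to those polynomials, with $\|\psi\|_1=1$ and $\psi(0)>1/3$. Let $\nu^\pm$ be twice its positive and negative parts. These are distributions with equal moments of order below $t$, and they satisfy $\nu^+(0)>2/3$ and $\nu^-(0)=0$.

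For an outcome $c$, define $\mu_c^\pm$ by drawing $z\sim\nu^\pm$ and then a uniform outcome $e$ with $|c\setminus e|=z$. Given $z$, the probability that $A\subseteq e$ is a polynomial in $z$ of degree at most $|A|$. By (A5), $\mu_c^+$ and $\mu_c^-$ have the same projections onto $V_0,\dots,V_{t-1}$. Each gives mass at most $m^{-2}$ to every outcome other than $c$.

For $c\ne c'$, put

$$p=\tfrac12(\mu_c^++\mu_{c'}^-),\qquad p'=\tfrac12(\mu_c^-+\mu_{c'}^+).$$

Then $p(c)>1/3$ and $p'(c')>1/3$, while all their other entries are at most $m^{-2}$. Every decision has regret above $1/3-m^{-2}>1/4$ under one of the two.

On vectors summing to zero, the linear part of an affine equivariant interface is equivariant. Lemma 3(b) gives $d_i\ge d_t$ for $t\le i\le n/2$. If the dimension is below $d_t$, Schur's lemma shows that the linear part annihilates every such $V_i$. Then $R(p)=R(p')$. The claim follows from $d_t=\exp(\Omega(\sqrt n\log n))$. □

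## 6 Discussion and Implications

The dimension $D_L$ remains necessary when linearity is replaced by symmetry. For optimal decisions, an equivariant predictor gains nothing from nonlinearity when $n>3r_L$, and at most a factor of four otherwise. For approximate decisions, the gain depends on the regime. It is asymptotically negligible for fixed outcome size at small regret, and superpolynomial for exact match on half-size subsets.

**Limitations.** We do not determine the exact minimum when $n\le3r_L$, or the optimal growth rate in Theorem 5. The lower bounds are worst-case statements, witnessed by distributions with many symmetries. They require a deterministic interface that depends only on the outcome distribution. Random symmetry breaking avoids them, since the indicator of a uniformly chosen optimal decision is equivariant in law and has $n$ coordinates. Item features that distinguish otherwise symmetric items can avoid them as well.

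## A Representation Background

Every complex irreducible representation of $\mathfrak S_n$ is defined over $\mathbb R$. We use the following classical facts. For (A1)–(A3) and the counting rules in (A4), see Macdonald (1995, Chapter I).

**(A1) Products.** Induction from a product of symmetric groups corresponds to multiplication of Schur functions $s_\lambda$. If $s_\lambda$ occurs in $s_\mu s_\nu$, then $\lambda$ contains both $\mu$ and $\nu$, and

$$\lambda_1\le\mu_1+\nu_1,\qquad\lambda'_1\le\mu'_1+\nu'_1.$$

Pieri's rule states that $s_\mu s_{(b)}$ is the sum of $s_\lambda$ over the shapes obtained from $\mu$ by adding $b$ boxes in distinct columns.

**(A2) Fixed vectors and tuples.** If $[\lambda]$ has a nonzero vector fixed by all permutations within the blocks of a $c$-block partition, then $\lambda'_1\le c$. Also, $[\lambda]$ occurs in the permutation representation on ordered tuples of $n-\lambda_1$ distinct items. Both statements follow from Pieri's rule.

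**(A3) Matchings.** The representation $\mathrm{Ind}_{\mathfrak S_2\wr\mathfrak S_j}^{\mathfrak S_{2j}}1$ is the sum of the $[\mu]$ with all rows even. Tensoring with the sign representation transposes every shape.

**(A4) Degrees.** The number $f^\lambda$ counts standard tableaux of shape $\lambda$ and equals $n!$ divided by the product of the hook lengths. It is invariant under transposition. It equals the sum of $f^\nu$ over the shapes $\nu$ obtained by deleting a corner. If $\mu$ has $b$ boxes and is not a row, a column, or $(2,2)$, then $f^\mu\ge b-1$ (see Rasala, 1977).

**(A5) Polynomials.** The space $V_0\oplus\dots\oplus V_k$ is spanned by the functions $\mathbf 1\{A\subseteq e\}$ with $|A|\le k$ (Filmus, 2014).

Equation (1) also gives, for $i+1\le n/2$,

$$\frac{d_{i+1}}{d_i}=\frac{n-2i-1}{n-2i+1}\cdot\frac{n-i+1}{i+1}.\tag{4}$$

## B Degree Bounds: Proof of Lemma 3

We prove (a) by induction on $n$. After transposing, assume $a=\lambda_1\ge\lambda'_1$, and put $b=n-a\ge k$. The numbers $\binom{n-1}k$ are nondecreasing for $k\le n/2$. Their maximum $M_n=\binom{n-1}{\lfloor n/2\rfloor}$ satisfies $M_n\le2M_{n-1}$.

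**A long first row.** Suppose $a\ge b$. It suffices to prove $f^\lambda\ge\binom{n-1}b$. Let $\mu$ be $\lambda$ without its first row, so $\mu$ has at least two rows. If $\mu$ is a column, then $f^\lambda=\binom{n-1}b$. Otherwise $b\ge3$.

Take a standard tableau of shape $(a,b)$, and rearrange its second row in the order prescribed by a standard tableau of shape $\mu$. The new entry in position $(2,i)$ is at least the old one, so the result is a standard tableau of shape $\lambda$. The construction is injective. With $c=a-b$, it gives

$$f^\lambda\ge\binom nb\frac{c+1}{a+1}f^\mu.$$

Since $\binom{n-1}b=\binom nb\frac an$, we need $(c+1)f^\mu\ge a(a+1)/n$. Direct expansion gives

$$n\left(c+\frac{b+1}2\right)-a(a+1)=\frac{c(b-1)}2\ge0.$$

It is therefore enough that $(c+1)f^\mu\ge c+(b+1)/2$. This holds if $f^\mu\ge b-1$, and also if $\mu=(2,2)$ and $c\ge1$. By (A4), only $\lambda=(4,2,2)$ remains, and there $f^\lambda=56\ge35$.

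**A short first row.** Suppose $a\le(n-1)/2$. It suffices to prove $f^\lambda\ge M_n$. We first treat three families directly.

- If $a=3$, the admissible shapes are $(3,3,1)$, $(3,2,2)$, and $(3,3,2)$. Their degrees are $21$, $21$, and $42$, while $M_7=20$ and $M_8=35$. Also $f^{(4,3,3)}=210\ge126=M_{10}$.
- If $\lambda=(a,a,1)$ with $a\ge3$, the hook formula gives $f^\lambda=M_n\,\frac{a(2a+1)}{(a+1)(a+2)}\ge M_n$.
- For rectangles, start from $f^{(4,4,4)}=462=M_{12}$. Adding a column to a rectangle with $x\ge3$ rows and $y\ge3$ columns multiplies its degree by $\prod_{i=1}^x\frac{xy+i}{y+i}$. Each factor is at least $2$, because $(x-2)y\ge x$. The target grows by at most $2^x$. The same argument applies to adding a row, so the bound holds for every thick rectangle except $(3,3,3)$.

In all remaining cases, $a\ge4$ and $\lambda$ has at least two corners. Let $\nu$ result from deleting a corner. It has at least three columns. It has at least three rows, since otherwise $\lambda_1+\lambda_2=n-1\ge2a$ would force $\lambda=(a,a,1)$. It is not $(3,3,3)$, since $\lambda\ne(4,3,3)$. Its first row and column have length at most $(n-1)/2$. Induction gives $f^\nu\ge M_{n-1}$, and summing over two corners gives $f^\lambda\ge2M_{n-1}\ge M_n$. This proves (a).

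**Part (b).** For thick shapes and $n\ge10$, use (a) and (1). Otherwise $\lambda$ or its transpose is $(n-i,i)$ with $k\le i\le n/2$, and $f^\lambda=d_i$. For large $n$, equation (4) shows that $d_i$ increases on $i\le n/3$. For $i>n/3$ and large $n$,

$$d_i\ge\frac1{n+1}\binom n{\lceil n/3\rceil}\ge\binom n{\lfloor n/4\rfloor}\ge d_k.\qquad\square$$

## C The Bound for All Parameters: Proof of Theorem 3

For $n=2$ we have $D_L\le1$, and the first claim of Theorem 2 suffices. Assume $n\ge3$.

**Characters of order three.** The alternating groups $\mathfrak A_4$ and $\mathfrak A_3$ have characters of order three. These induce $[2,2]$ in $\mathfrak S_4$ and $[2,1]$ in $\mathfrak S_3$. For $j\in J_L$, put $b=n-2j$ and choose a group acting on disjoint blocks as follows.

| Case | Condition | Group | Induced character |
|---|---|---|---|
| I | $j=2t$ | $\mathfrak A_4^t\times\mathfrak S_b$ | $s_{(2,2)}^t\,s_{(b)}$ |
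| II | $j=2t+1,\ b\ge1$ | $\mathfrak A_4^t\times\mathfrak A_3\times\mathfrak S_{b-1}$ | $s_{(2,2)}^t\,s_{(2,1)}\,s_{(b-1)}$ |
| III | $j=2t+3,\ b=0$ | $\mathfrak A_4^t\times\mathfrak A_3^2$ | $s_{(2,2)}^t\,s_{(2,1)}^2$ |

The character being induced is the product of an order-three character on each alternating factor and the trivial character on the symmetric factor. It has order three. Let $\Lambda_j$ be its set of constituents.

**The constituents.** Specialize to two variables $x,y$. Schur functions with more than two rows vanish, and the others are linearly independent, with $s_{(n-i,i)}=(xy)^is_{(n-2i)}$. In particular,

$$s_{(2,2)}=(xy)^2,\qquad s_{(2,1)}=xy\,s_{(1)},\qquad s_{(1)}s_{(b-1)}=s_{(b)}+xy\,s_{(b-2)},$$

where $s_{(-1)}=0$. Hence $(n-i,i)\in\Lambda_j$ exactly for

- $i=j$ in case I;
- $i\in\{j,j+1\}$ with $i\le n/2$ in case II;
- $i\in\{j-1,j\}$ in case III.

In every case $(n-j,j)\in\Lambda_j$. By Lemma 2, a sufficient $\mathcal V$ contains some $[\lambda(j)]$ with $\lambda(j)\in\Lambda_j$.

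By (A1), every shape in $\Lambda_j$ has first row and column of length at most $n-j$ in cases I and II, and at most $n-j+1$ in case III.

We claim that each shape $\lambda$ satisfies

$$\sum_{j\in J_L:\ \lambda\in\Lambda_j}d_j\le4f^\lambda.\tag{5}$$

**Thick shapes.** Let $j$ be the largest index in the sum, so the sum is less than $\binom nj$. If $\lambda\ne(3,3,3)$, Lemma 3(a) gives

$$f^\lambda\ge\binom{n-1}j\ge\frac12\binom nj.$$

In case III we apply the lemma with $k=j-1$ and use $\binom{n-1}{j-1}=\binom{n-1}j$. For the exceptional shape, $f^{(3,3,3)}=42=\frac13\binom94$. This proves (5) for thick shapes.

**Two rows or two columns.** Suppose $\lambda$ or its transpose is $(n-i,i)$, so that $f^\lambda=d_i$. We show that every index in the sum satisfies

$$j\in\{i-1,i\}\qquad\text{or}\qquad j=i+1=n/2.\tag{6}$$

For $\lambda=(n-i,i)$, this follows from the list above. For the transpose, the first-column bound gives $j\le i$, except that case III also allows $j=i+1=n/2$. Moreover, in cases I and II, fact (A1) shows that $\lambda$ contains a row of length at least $b-1$. Since $\lambda$ has at most two columns, $b\le3$ in all cases. Thus $j\ge(n-3)/2\ge i-3/2$, proving (6).

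Equation (4) gives

$$d_{i-1}\le\frac{n-2i+3}{n-2i+1}\,d_i\le3d_i.$$

If $i+1\ne n/2$, the sum in (5) is therefore at most $4d_i$. If $i+1=n/2$, then (4) gives $d_{i-1}\le\frac53d_i$ and $d_{i+1}\le d_i$, so the sum is at most $\frac{11}3d_i$. This proves (5).

**Summing over components.** Let $\mathcal C$ be the set of distinct shapes $\lambda(j)$ with $j\in J_L$. All of them occur in $\mathcal V$, so

$$D_L=\sum_{\lambda\in\mathcal C}\ \sum_{j:\,\lambda(j)=\lambda}d_j\ \le\ 4\sum_{\lambda\in\mathcal C}f^\lambda\ \le\ 4\dim\mathcal V.\qquad\square$$
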